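# Learning to Assign Degrees of Belief with Fewer Mistakes and Wider Query Languages

Claude

*Autonomous unpublished manuscript*

**Abstract** An agent that learns to reason estimates the probabilities of queries, and is corrected whenever its squared error exceeds a tolerance $\gamma$. Koriche (2008) proved that $O(d/\gamma)$ corrections suffice over a vocabulary with $d$ ground atoms, and that the agent is efficient on conjunctive languages of bounded cluster-width. We improve both halves of this result. For languages of VC dimension $v\le 1/\gamma$ over large vocabularies, the optimal mistake bound is $\Theta(d\sqrt{v/\gamma})$. For languages of bounded cluster-width and arity, an efficient reasoner attains the optimal bound $\Theta(d/\sqrt\gamma)$. Finally, efficiency extends to languages of bounded *local dimension*, on which weighted model counting can be #P-hard. Assuming local pseudorandom generators, no other class of ground conjunctive languages closed under conditioning is tractable.

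**Keywords** Learning to reason · Mistake bounds · Relational probabilistic reasoning · VC dimension · Tractable query languages

## 1 Introduction

An agent acting under uncertainty needs probabilities for the assertions on which its decisions depend. A geneticist, for instance, may have to judge the blood type of a person from partial facts about the family. Deducing such degrees of belief from a general model is intractable (Roth, 1996). The *learning to reason* (L2R) framework of Khardon & Roth (1997) lets the agent acquire, from its mistakes, only the knowledge that its queries require.

Koriche (2008) brought this framework to relational probabilistic reasoning, and his main result has two halves. Consider an environment $\mathcal P$ of entropy $H(\mathcal P)$ bits over $d$ ground atoms. First, his exponentiated gradient algorithm, EG-L2R, makes at most

$$\frac{\Delta}{2\gamma},\qquad\text{where }\Delta=\big(d-H(\mathcal P)\big)\ln 2, \tag{1}$$

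predictions with squared error above $\gamma$. Second, each prediction takes polynomial time when the query language has bounded cluster-width.

The same mistake bound underlies much later work (section 6), and for unrestricted queries it has the right order. Yet it ignores the query language, although restricting that language is the purpose of the framework. It is also unclear whether cluster-width measures the difficulty of the problem, or only that of the counting task created by EG-L2R. This study addresses both points.

On the learning side, for every language of VC dimension $v$ we obtain the bound

$$O\Big(\Delta\sqrt{v/\gamma}+(\kappa/\gamma)^{v/(v+1)}\Big),$$

where $\kappa$ is at most $\Delta$ and is also bounded independently of the vocabulary (Theorem 1). The leading term is optimal up to an absolute constant for all $v\le1/\gamma$ (Theorem 2). For fixed $v$, the best bound we can extract from earlier methods is the product $d\cdot\gamma^{-v/(v+1)}$. Ours is the sum $d/\sqrt\gamma+\gamma^{-v/(v+1)}$, up to a logarithm in the second term, and both terms are necessary. The key idea is to estimate the difference between a new query and a similar one whose probability has already been revealed.

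That reasoner is not efficient in general. On the reasoning side, we show that a modified EG-L2R never exceeds (1), and makes only $O(\sqrt{d\Delta/\gamma})$ mistakes on Koriche's tractable languages of bounded arity, still in polynomial time (Corollary 2). We then replace cluster-width by a less restrictive parameter, the local dimension $w$. A polynomial-time reasoner makes $O(d^w/\sqrt\gamma)$ mistakes, and under a standard cryptographic assumption none does better (Theorem 4). This yields a dichotomy for ground conjunctive languages (Theorem 5).

Sections 2 and 3 supply the background and the framework. Section 4 presents the mistake bounds, and section 5 the tractable languages. Section 6 discusses earlier work and section 7 concludes. Theorems 1 and 2 are proved in the Appendix.

## 2 Relational Probabilistic Reasoning

### 2.1 Environments and Queries

A finite relational vocabulary, with nonempty sorts, determines a set $\mathcal H$ of $d$ ground atoms. An *interpretation* is a subset of $\mathcal H$. A *query* is a sentence, which we identify with its set of models and with the indicator function of that set. Equivalent queries are therefore equal, and every set of interpretations is a query.

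A *reasoning problem* $(\mathcal P,\mathcal Q)$ consists of a distribution $\mathcal P$ on interpretations, the *environment*, and a set $\mathcal Q$ of queries, the *language*. We write $\mathcal P(Q)$ for the probability of $Q$, $\mathcal U$ for the uniform distribution, and $D(\nu,\mu)=\mathbb E_\nu\ln(\nu/\mu)$ for relative entropy. Thus $\Delta=D(\mathcal P,\mathcal U)\le d\ln2$.

### 2.2 Measures of a Language

The *traces* of a set family on a set $W$ are the intersections of its members with $W$. The family *shatters* $W$ if every subset of $W$ is a trace.

**Definition 1** The *VC dimension* of $\mathcal Q$ is the largest size of a set of interpretations that it shatters. Its *independence dimension* is the largest number of its queries that take all combinations of truth values. Its *load* is the largest number of its queries true in one interpretation.

A family of VC dimension at most $v$ has at most $\sum_{i\le v}\binom ni$ traces on $n$ points (Sauer, 1972). This sum is at most $(n+1)^v$, and at most $(en/v)^v$ if $n\ge v\ge1$. The independence dimension is the dual VC dimension, so it is below $2^{v+1}$ (Assouad, 1983).

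**Example 1** In a blood type domain, fix $j$ statistics of an interpretation, such as the number of persons of type A. The linear inequalities between these statistics form a language of VC dimension at most $j+1$, however many individuals there are.

## 3 The Learning to Reason Framework

Fix $\gamma\in(0,1]$ and put $\varepsilon=\sqrt\gamma$. In each trial the reasoner receives a query $Q\in\mathcal Q$ and predicts a value $\hat y$. It makes a *mistake* if $|\hat y-\mathcal P(Q)|>\varepsilon$, and is then told $y=\mathcal P(Q)$. Its *mistake bound* $\mathrm M_\gamma(\mathcal P,\mathcal Q)$ is the largest number of mistakes over all query sequences.

Reasoners are deterministic, with predictions measurable in the feedback. Ours change state only after a mistake, so in their analysis $(Q_t,y_t)$ denotes the $t$-th mistaken query and its probability. Our lower bounds hold even if $y$ is revealed in every trial.

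**Definition 2** A class of languages is *tractable* if one reasoner, on all its languages and all environments, has a mistake bound polynomial in $d$ and $1/\gamma$, and spends time polynomial in $d$, $1/\gamma$ and the query size per trial.

We shall use a version of the weighted majority algorithm (Littlestone & Warmuth, 1994). An *expert* maps the list of earlier pairs $(Q_s,y_s)$ and a new query to a prediction. Given finitely many experts with positive weights $\mu$ of total at most 1, the *median reasoner* predicts a weighted median of their predictions. After each of its mistakes, it halves the weight of every expert that was off by more than $\varepsilon$.

**Lemma 1** *Consider the first $m$ mistakes of the median reasoner. If an expert drawn from some distribution $\nu$ is off by more than $\varepsilon$ in at most $m/4$ of these trials on average, then $m\le9D(\nu,\mu)$.*

*Proof* At each mistake, at least half of the weight is halved. The total weight $W$ after $m$ mistakes is thus at most $(3/4)^m$. If $\ell$ counts the errors of an expert, Jensen's inequality gives

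$$\ln W\ge\mathbb E_\nu\ln(2^{-\ell}\mu/\nu)\ge-\tfrac m4\ln2-D(\nu,\mu).$$

The claim follows from $\ln\frac43-\frac14\ln2>\frac19$. □

The distribution $\nu$ appears only in the analysis, so it may depend on $\mathcal P$ and $m$.

## 4 Language-Sensitive Learning to Reason

### 4.1 The Anchored Algorithm

Suppose that each expert holds $n$ interpretations and predicts empirical frequencies. Drawing the interpretations from $\mathcal P$ rather than $\mathcal U$ costs $n\Delta$ in relative entropy. Since $n=O(1/\gamma)$ suffices, Lemma 1 recovers the order of (1). We shall build experts that need fewer interpretations because they also use the revealed probabilities.

Let $\mathcal Q$ have VC dimension at most $v$, where $1\le v\le1/\gamma$, and fix an ordering of $\mathcal Q$. A *sample of order* $i\ge0$ is a list $S$ of three blocks of $vi$ interpretations each. Given $Q\in\mathcal Q$, take for each block the first query of $\mathcal Q$ that agrees with $Q$ on that block. The *rounding* $Q^S$ is the majority vote of these three queries.

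Aden-Ali et al. (2024) proved that the majority of three consistent hypotheses, chosen by one fixed rule from three independent samples of size $n$, has expected error $O(v/n)$. This holds for every distribution and every target in a class of VC dimension $v$. Hence there is an absolute constant $c_0\ge1$ such that, when $S$ has order $i$ and is drawn from $\mathcal P$,

$$\mathbb E_S\,\mathcal P(Q^S\ne Q)\le\frac{c_0}{i+1}\qquad\text{for all }Q\in\mathcal Q. \tag{2}$$

The case $i=0$ is trivial.

Given a sample $T$, two interpretations have the same *type* if they agree on $Q^T$ for all $Q\in\mathcal Q$. Set

$$j=\big\lceil1/\sqrt{v\gamma}\,\big\rceil,\qquad n_i=\Big\lceil\frac{64c_0}{(i+1)\gamma}\Big\rceil .$$

Figure 1 describes the experts. The coarse sample $S$ selects a similar earlier query, called the *anchor*. The list $X$ estimates the difference between the fine roundings of the two queries, and $Y$ removes the bias caused by rounding.

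**Fig. 1** An anchored expert

> **Input:** an order $i\le j$; samples $S$ of order $i$ and $T$ of order $j$; a list $X$ of $n_i$ types for $T$; a list $Y$ of $n_j$ interpretations
>
> **Initialization:** define $R(Q)=\frac1{n_i}\sum_{I\in X}Q^T(I)+\frac1{n_j}\sum_{I\in Y}\big(Q(I)-Q^T(I)\big)$
>
> **Trials:** on receiving $Q$
> - find the latest recorded pair $(Q_s,y_s)$ with $Q_s^S=Q^S$
> - predict $y_s+R(Q)-R(Q_s)$ clipped to $[0,1]$, or 0 if there is no such pair

The initial weights $\mu$ are as follows. The order $i$ has weight $1/((i+1)(i+2))$. The entries of $S$, $T$ and $Y$ are independent and uniform. A fair coin decides whether the entries of $X$ are the types of independent uniform interpretations, or are independent and uniform among the types.

The *anchored L2R algorithm* predicts $\mathcal U(Q)$ until its first mistake, and then runs the median reasoner on these experts. If $v>1/\gamma$, it runs EG-L2R instead. It knows $\mathcal Q$ but nothing about $\mathcal P$.

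**Theorem 1** *There is an absolute constant $C$ with the following property. Let $\mathcal Q$ have VC dimension at most $v$ and independence dimension at most $u$, where $u,v\ge1$. For every $\mathcal P$ and $\gamma$, the anchored L2R algorithm satisfies*

$$\mathrm M_\gamma(\mathcal P,\mathcal Q)\le C\left[\Delta\sqrt{\frac v\gamma}+\Big(\frac\kappa\gamma\Big)^{\frac v{v+1}}\right],\qquad\kappa=\min\Big\{\Delta,\ uv\ln\frac2\gamma\Big\}.$$

By Pinsker's inequality, a first mistake requires $\Delta>2\gamma$. For $v\le1/\gamma$ both terms are then at most $\Delta/\gamma$, so the guarantee is never worse than a constant times (1).

### 4.2 Optimality

We start with a simple adversary. A language is *hitting* if any two of its queries are nested or disjoint.

**Lemma 2** *Let $\gamma<1/4$ and $d\ge\log_2(1/\gamma)$. There are a hitting language of ground conjunctions and a language of VC dimension 1, on each of which every reasoner can be forced into $d/(8\varepsilon)$ mistakes.*

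*Proof* Let $r=2^b$ be the largest power of two below $1/(2\varepsilon)$. Then $r\ge1/(4\varepsilon)$ and $b\le d/2$. View interpretations as bit strings, grouped by their first $b$ bits. The environment gives mass $1/r$ to one hidden string in each group.

The adversary takes the known prefix of a hidden string and asks for the probability of that prefix followed by 0. Both answers 0 and $1/r$ are possible, and they differ by more than $2\varepsilon$. It can therefore force $r(d-b)$ mistakes.

Prefix queries form a hitting language. The same questions can be asked with lexicographic initial segments of single groups, which form a language of VC dimension 1. □

Obtaining the factor $\sqrt v$ is harder, because an exact probability may leak many bits. The construction in the Appendix makes each answer reveal just one bit, and uses polynomial interpolation to keep the VC dimension independent of $d$.

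**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $\gamma<1/4$, $v\ge1$ and $d\ge\log_2(1/\gamma)$. For each quantity below, there is a language of VC dimension at most $v$ on which every reasoner can be forced into that many mistakes:*

*(a) $c\,d\sqrt{v/\gamma}$, provided that $v\le1/\gamma$ and $d\ge v+\log_2(1/\gamma)$;*

*(b) $c\,2^{-v}\gamma^{-v/(v+1)}$.*

Let $\mathrm M^*(d,v,\gamma)$ be the least number of mistakes that can be guaranteed, against all environments, on each language of VC dimension at most $v$. Combining (1), Lemma 2 and both theorems with $u<2^{v+1}$ gives the following.

**Corollary 1** *Let $\gamma<1/4$. For all $d$ large enough in terms of $v$ and $\gamma$,*

$$\mathrm M^*(d,v,\gamma)=\Theta\Big(d\min\big\{\sqrt{v/\gamma},\,1/\gamma\big\}\Big)$$

*with absolute constants. For fixed $v$ and all $d\ge\log_2(1/\gamma)$, it is $\Omega\big(d/\sqrt\gamma+\gamma^{-v/(v+1)}\big)$ and $O\big(d/\sqrt\gamma+(\gamma^{-1}\ln\frac2\gamma)^{v/(v+1)}\big)$.*

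### 4.3 The Tuned Exponentiated Gradient Algorithm

When the load is small, a similar gain is available within Koriche's own architecture. A *weighted knowledge base* $KB$ is a set of queries with positive weights. It defines a distribution $\mathbf{Pr}_{KB}$, in which each interpretation has mass proportional to the product of the weights of the queries it satisfies. The algorithm of Figure 2 differs from EG-L2R in two ways: it remembers revealed probabilities, and it takes longer steps on unlikely queries.

**Fig. 2** The tuned EG-L2R algorithm

> **Input:** tolerance $\gamma=\varepsilon^2$
>
> **Initialization:** $KB=\{(\top,1)\}$, and an empty table
>
> **Trials:** on receiving $Q$
> - predict the stored value if $Q$ is in the table, and $\hat y=\mathbf{Pr}_{KB}(Q)$ otherwise
> - on a mistake, store $(Q,y)$ and add $(Q,e^{\sigma\varepsilon/\beta})$ to $KB$, where $\sigma=\operatorname{sign}(y-\hat y)$ and $\beta=\min\{\frac14,\,y+\varepsilon\}$

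**Theorem 3** *On every problem whose language has load at most $f$, the tuned algorithm satisfies*

$$\mathrm M_\gamma(\mathcal P,\mathcal Q)\le\min\left\{\frac\Delta{2\gamma},\ \frac{\sqrt{2f\Delta}+2\Delta}{\sqrt\gamma}\right\}.$$

*Proof* Consider a mistake. Put $\eta=\sigma\varepsilon/\beta$ and $z=y-\sigma\varepsilon$, so that $z$ lies strictly between $\hat y$ and $y$. The update decreases $D(\mathcal P,\mathbf{Pr}_{KB})$ by

$$\eta y-\ln(1-\hat y+\hat ye^\eta)\ \ge\ \eta y-\ln(1-z+ze^\eta)=\int_0^{\varepsilon/\beta}h(\theta)\,d\theta,$$

where $h(\theta)=\sigma(y-q_\theta)$ and $q_\theta=ze^{\sigma\theta}/(1-z+ze^{\sigma\theta})$.

We have $h(0)=\varepsilon$ and $h'=-q_\theta(1-q_\theta)$. While $h\ge0$, the value $q_\theta$ lies between $z$ and $y$, so $h'\ge-\beta$. Hence $h(\theta)\ge\varepsilon-\beta\theta$ on $[0,\varepsilon/\beta]$, and the decrease is at least $\gamma/(2\beta)$.

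Summing over $m$ mistakes gives $\sum_t1/\beta_t\le2\Delta/\gamma$. Since $\beta_t\le\frac14$, the first bound follows. The mistaken queries are distinct, so $\sum_ty_t=\mathbb E_{\mathcal P}\sum_tQ_t\le f$. By the Cauchy–Schwarz inequality,

$$m^2\le\sum_t\beta_t\sum_t\frac1{\beta_t}\le(f+m\varepsilon)\frac{2\Delta}\gamma .$$

Solving for $m$ gives the second bound. □

## 5 Tractable Query Languages

We now turn to the cost of predictions. The *table reasoner* stores the revealed probabilities, and predicts $\varepsilon$ for any query that is not stored.

**Lemma 3** *On a language of load at most $f$, the table reasoner makes at most $f/(2\varepsilon)$ mistakes.*

*Proof* The mistaken queries are distinct, each has probability above $2\varepsilon$, and these probabilities sum to at most $f$. □

This elementary rule needs no model counting. We shall see that, in the worst case, polynomial-time reasoners cannot improve on it.

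### 5.1 Decomposable Conjunctive Queries

We recall Koriche's definitions. A *quantified literal* is an atom whose variables are all existentially or all universally quantified, or the negation of such a formula. Let $\mathcal H(F)$ be the set of ground instances of the atoms in $F$. A *decomposable query* is a conjunction of quantified literals $L$ with pairwise disjoint sets $\mathcal H(L)$. It is *ground* if it has no variables.

Expanding the quantifiers turns a decomposable query, in polynomial time, into a set of nonempty ground clauses on disjoint atoms. We call this set its *ground form*.

**Lemma 4** *Let $Q$ and $Q'$ be decomposable. Then $Q$ entails $Q'$ if and only if each clause of $Q'$ contains a clause of $Q$. In particular, equivalent queries have the same ground form. If all arities are at most $a$, then at most $\lambda=2(a+1)^ad$ clauses can occur in ground forms.*

*Proof* The condition is clearly sufficient. If some clause of $Q'$ contains no clause of $Q$, falsify it. Each clause of $Q$ has a literal outside it, and by disjointness these literals can all be made true.

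For the count, each ground atom is an instance of at most $(a+1)^a$ atoms, up to renaming variables. Every clause is the disjunction of the instances of one atom, or of their negations. □

Table lookups therefore take polynomial time.

### 5.2 Bounded Cluster-Width

Two queries *overlap* if their sets $\mathcal H(\cdot)$ meet, and overlapping divides a language into connected components. An *obstruction* is a pair $Q,Q'$ in one component that is neither nested nor disjoint. A *cover* is a set $\mathcal B$ of ground atoms meeting every set $\{A,A'\}$ with $A\in\mathcal H(Q)$ and $A'\in\mathcal H(Q')$, for every obstruction. Equivalently, $\mathcal B$ contains $\mathcal H(Q)$ or $\mathcal H(Q')$. The *cluster-width* is the least size of a cover. Koriche's hitting and cluster languages have width 0.

**Lemma 5** *Let $\mathcal B$ be a cover of size $k$ of a decomposable language. Let $\mathcal Q_0$ consist of the queries with $\mathcal H(Q)\subseteq\mathcal B$, and $\mathcal Q_1$ of the others. Then $|\mathcal Q_0|\le(2k+1)^k$, and $\mathcal Q_1$ has load at most $\min\{\lambda,d^2\}$.*

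*Proof* A ground form over $\mathcal B$ either omits each atom, or gives it a sign and one of $k$ clause numbers. This bounds $|\mathcal Q_0|$.

Fix an interpretation $I$, and a component with atom set $K$. The queries of $\mathcal Q_1$ in that component that are true in $I$ contain no obstruction and no disjoint pair. They thus form a chain under entailment.

Map each of them to the set of clauses over $K$, among the $\lambda$ possible ones, that it entails. These sets are nonempty, distinct and nested. So the chain is no longer than the number of such clauses over $K$.

Moreover, by Lemma 4, a strictly stronger query has more clauses, or has equally many and a smaller total length. So the chain has at most $|K|^2$ members. Summing both bounds over the components, whose atom sets are disjoint, completes the proof. □

**Corollary 2** *Consider decomposable languages of cluster-width at most $k$ and arity at most $a$.*

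*(a) For fixed $k$ and $a$, the tuned algorithm runs in polynomial time and makes $O(\sqrt{d\Delta/\gamma})=O(d/\sqrt\gamma)$ mistakes. It never exceeds (1).*

*(b) Given a cover of size $k$, some reasoner spends $O(k2^k)$ plus polynomial time per trial, and makes at most*

$$\frac{(a+1)^ad}{\sqrt\gamma}+\frac{k\ln2}{2\gamma}\quad\text{mistakes.}$$

*The order $d/\sqrt\gamma$ is optimal, even for ground hitting languages.*

*Proof* For (a), the load is $O(d)$ by Lemma 5, so Theorem 3 applies. Koriche (2008, Theorem 5) evaluates $\mathbf{Pr}_{KB}(Q)$ in time $2^k$ times a polynomial in $d$, $|KB|$ and the query size. His procedure accepts arbitrary positive weights.

For (b), use the table reasoner on $\mathcal Q_1$. On $\mathcal Q_0$, run EG-L2R explicitly over the $2^k$ interpretations of $\mathcal B$. Lemmas 3 and 5 and bound (1) give the count. Optimality is Lemma 2. □

### 5.3 Bounded Local Dimension

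**Definition 3** For an interpretation $I$, view the ground forms of the queries true in $I$ as a family of sets of clauses. The *local dimension* of a decomposable language is the largest size of a set shattered by one of these families.

A ground language of cluster-width $k$ has local dimension $w\le k+1$. Indeed, on a shattered set of $w$ literals, at most $2^k$ traces lie over the cover, and the chains of Lemma 5 add at most $w$ nonempty traces. Hence $2^w\le2^k+w$. There is no bound in the other direction.

**Example 2** Take $n\ge2$ blocks, $n$ locations and the relation $\mathsf{At}(x,y)$. Let the queries be the complete descriptions of one row or one column of this relation. The load is $2n$, so the table reasoner makes at most $n/\sqrt\gamma$ mistakes. Two queries true together share at most one literal, so the local dimension is at most 2. However, a cover must contain all rows or all columns, so the cluster-width is $n^2$.

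Weighted model counting is #P-hard on this language. Given a bipartite graph, give weight $\omega=2^{n^2+1}$ to each description that has exactly one true atom, provided that atom is an edge. The total weight divided by $\omega^{2n}$, rounded down, counts the perfect matchings, and this count is #P-hard (Valiant, 1979).

For the lower bound we use the local pseudorandom generator assumption, in the form adopted by Daniely & Vardi (2021).

**Assumption 1** For every constant $s>1$ there are an integer $h$ and a predicate $\pi:\{0,1\}^h\to\{0,1\}$ with the following property. Let $G$ be a list of $n^s$ independent uniform $h$-tuples of distinct elements of $\{1,\dots,n\}$, and let $x\in\{0,1\}^n$ be uniform. No probabilistic polynomial-time algorithm distinguishes $(G,(\pi(x_\tau))_{\tau\in G})$ from $G$ with uniform labels, with advantage above $1/3$ for all large $n$.

**Theorem 4** *Fix $w\ge1$.*

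*(a) On decomposable languages of bounded arity and local dimension at most $w$, the table reasoner runs in polynomial time and makes $O(d^w/\sqrt\gamma)$ mistakes.*

*(b) Under Assumption 1, there is $c_w>0$ such that, for every fixed $\gamma\le c_w$, no polynomial-time reasoner guarantees at most $c_wd^w/\sqrt\gamma$ mistakes on the ground languages of local dimension at most $w$ for all large $d$.*

*Proof* By Sauer's lemma the load is at most $(\lambda+1)^w$, so (a) follows from Lemma 3.

For (b), take $h$ and $\pi$ for $s=w+1$. We have $h\ge w$, since otherwise repeated tuples would give a distinguisher.

*The language.* Consider the first $m=\lfloor2^{-h}n^w/40\rfloor$ tuples of $G$. Discard each one that agrees with an earlier one in at least $w$ positions. For large $n$, the expected number of discards is at most $\binom m2 2^h\cdot2n^{-w}\le m/40$. So at least $m/2$ tuples are kept, with probability at least $0.95$.

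Assume $\gamma<4^{-h-1}$, and let $r=2^b$ be the largest power of two with $r2^h<1/(2\varepsilon)$. Use $b$ atoms to spell a group number $g$, and $hn$ further atoms $\mathsf A(p,i)$. For each group $g$ and kept tuple $\tau$, put

$$Q_{g,\tau}=(\text{the group is }g)\wedge\bigwedge_{p=1}^h\mathsf A(p,\tau_p).$$

Queries true in one interpretation have the same group literals, so a shattered set contains none of these. Shattering $w+1$ other literals would require two kept tuples that agree in $w$ positions. The local dimension is therefore at most $w$.

*The environment.* Give each group a seed $x^g\in\{0,1\}^n$. Draw $g$ and $z\in\{0,1\}^h$ uniformly. Make $\mathsf A(p,i)$ true exactly when $\pi(z)=1$ and $x_i^g=z_p$. Then

$$\mathcal P(Q_{g,\tau})=\pi(x^g_\tau)/(r2^h),$$

and the two possible values differ by more than $2\varepsilon$.

*The distinguisher.* Suppose that a polynomial-time reasoner makes at most $rm/80$ mistakes on all these problems. Given $G$ and challenge labels, pick a uniform group $g^*$, and independent uniform seeds for the other groups. Present all queries in a fixed order, using the challenge labels for the feedback in group $g^*$. Accept if at least $m/2$ tuples were kept, the reasoner respects its time bound, and it makes at most $m/8$ mistakes in group $g^*$.

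With pseudorandom labels, the run is legitimate and independent of $g^*$. The expected number of mistakes in that group is at most $m/80$. By Markov's inequality, we accept with probability at least $0.85$.

With uniform labels, each trial in group $g^*$ is a mistake with conditional probability at least $1/2$. We then accept with probability $o(1)$, which contradicts Assumption 1.

Finally, $r\ge2^{-h}/(4\varepsilon)$, and $d=hn+b\le2hn$ for large $n$. Hence $rm/80\ge c_wd^w/\varepsilon$ for a suitable $c_w<4^{-h-1}$. □

*Conditioning* a ground language means fixing the values of some atoms and removing them from the vocabulary. Falsified queries are dropped, and satisfied literals are deleted. We consider languages up to renaming of atoms.

**Theorem 5** *Under Assumption 1, a class of ground conjunctive languages closed under conditioning is tractable if and only if its local dimension is bounded.*

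*Proof* In a ground language, the queries true in an interpretation use only $d$ literals. Local dimension $w$ thus gives load at most $(d+1)^w$, and sufficiency follows unconditionally from Lemma 3.

Suppose that the local dimension is unbounded. For each $n$, some language has $2n$ literals shattered by the queries true in some interpretation $I$. Keep $n$ of them with the same sign, and condition all other atoms as in $I$. The resulting language contains all $2^n$ conjunctions of those literals. One sign occurs for infinitely many $n$, and hence for all $n$ by further conditioning.

By adding a complementary atom for each atom, any ground conjunction can be written with that single sign. Tractability would then give a polynomial-time reasoner for all ground conjunctions, with a polynomial mistake bound $p(2d,1/\gamma)$. This contradicts Theorem 4(b) for $w>\deg p$. □

## 6 Related Work

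### 6.1 Mistake Bounds for Probability Queries

Bound (1) rests on the analysis of Kivinen & Warmuth (1997). The rate $d/\gamma$ reappears in private query answering (Hardt & Rothblum, 2010) and in learning quantum states (Aaronson et al., 2018). It also follows from the recent selectivity estimation bounds of Shen et al. (2026). They use memorization for point queries, which have load one, and Hadamard perturbations for a lower bound with unrestricted queries. Sequential complexity bounds allow $d$ to be replaced by a Littlestone dimension, but keep the factor $1/\gamma$ (Alon et al., 2021; see also Anderson & Benedikt, 2025).

The strongest earlier route to a smaller exponent that we know of combines two results. The median mechanism of Roth & Roughgarden (2010) halves a set of candidate samples. Discrepancy theory supplies $\varepsilon$-accurate samples of size $O(\varepsilon^{-2v/(v+1)})$ for fixed $v$ (Matoušek, 1999). Together they give $O(d\gamma^{-v/(v+1)})$ mistakes. Theorem 1 reduces the coefficient of $d$ to $O(\gamma^{-1/2})$ for every fixed $v$.

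### 6.2 Reasoning with Samples

Answering queries from stored interpretations goes back to Khardon & Roth (1996). Reducing a query class to finitely many representatives by sampling, and then reducing the domain through the dual dimension, is a technique of Bassily et al. (2020). For planar rectangles, the offline space bound of Wei & Yi (2018) already separates the costs of domain size and accuracy. Our additions are the anchoring on revealed answers, the three-level estimate that yields $\sqrt{v/\gamma}$, and the matching construction under exact feedback.

Theorem 2(b) adapts the determinant method of Lovász et al. (1986), and its exponent is familiar from discrepancy theory. The step size of Theorem 3 is in the spirit of small-loss bounds (Cesa-Bianchi et al., 2007).

### 6.3 Conjunctive Queries

For unrestricted conjunctions, Chandrasekaran et al. (2014) obtain online algorithms that are subexponential but not polynomial. Feldman & Kothari (2014) relate the corresponding learning problem to disjoint DNF. The encoding of a local predicate in Theorem 4(b) follows Daniely & Vardi (2021). We add the pruning and the groups, which make the bound tight in both $d$ and $\gamma$.

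## 7 Conclusions

The structure of the query language governs the number of mistakes as well as the cost of inference. Over large vocabularies, each ground atom costs $\Theta(\min\{\sqrt{v/\gamma},1/\gamma\})$ mistakes in the worst case. On Koriche's languages of bounded arity, the optimal $\Theta(d/\sqrt\gamma)$ is reached efficiently. For ground conjunctions, and under Assumption 1, tractability ends exactly at bounded local dimension.

Three questions remain open. A logarithmic gap separates the additive terms in Corollary 1. The anchored algorithm enumerates exponentially many experts, and we do not know whether a single weighted knowledge base can achieve its bound. Finally, the necessity part of Theorem 5 is proved only for ground languages.

## Appendix

### Proof of Theorem 1

If $v>1/\gamma$, then $\Delta/(2\gamma)\le\Delta\sqrt{v/\gamma}$ and (1) suffices. Assume $v\le1/\gamma$, so that $j\le2/\sqrt{v\gamma}$. Both $vj$ and $n_j$ are then $O(\sqrt{v/\gamma})$. All implied constants below are absolute.

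Fix the first $m\ge8$ mistakes $(Q_t,y_t)$ of the median reasoner, and set

$$i=\min\Big\{j,\ \big\lfloor\tfrac19(m/8)^{1/v}\big\rfloor\Big\}.$$

Let $\nu$ use this order $i$ and draw all entries of $S,T,Y$ independently from $\mathcal P$. The entries of $X$ are the types of further independent draws from $\mathcal P$. The queries $Q_t$ are fixed and do not depend on these draws.

*Trials without an anchor.* The rounding $Q^S$ is determined by the trace of $Q$ on $S$. By Sauer's lemma it takes at most $\max\{1,(3ei)^v\}\le m/8$ values. So at most $m/8$ trials have no anchor.

*Trials with an anchor.* Condition on $S$ and $T$, and put $\alpha_t=\mathcal P(Q_t^S\ne Q_t)$ and $\delta_t=\mathcal P(Q_t^T\ne Q_t)$. Let $s$ be the anchor of $t$. Before clipping, the prediction is $y_s$ plus the average of $F$ on $X$ plus the average of $G$ on $Y$, where

$$F=Q_t^T-Q_s^T,\qquad G=(Q_t-Q_t^T)-(Q_s-Q_s^T).$$

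Since $F+G=Q_t-Q_s$, its mean is $y_t$. Since $Q_s^S=Q_t^S$, we have $\mathbb E_{\mathcal P}F^2\le\alpha_t+\alpha_s+\delta_t+\delta_s$. Also $\mathbb E_{\mathcal P}G^2\le2(\delta_t+\delta_s)$.

Each trial is the anchor of at most one other, because the expert takes the latest match. The variances of the anchored predictions therefore sum to at most

$$\sum_{t=1}^m\Big(\frac{2(\alpha_t+\delta_t)}{n_i}+\frac{4\delta_t}{n_j}\Big).$$

By (2) and $i\le j$, the expectation of this sum over $S$ and $T$ is at most

$$m\Big(\frac{4c_0}{(i+1)n_i}+\frac{4c_0}{(j+1)n_j}\Big)\le\frac{m\gamma}8 .$$

Chebyshev's inequality bounds the expected number of errors in anchored trials by $m/8$. Lemma 1 thus applies, and $m\le9D(\nu,\mu)$.

*Relative entropy.* For any $T$, all roundings $Q^T$ are Boolean functions of one set of at most $3(ej)^v$ queries of $\mathcal Q$. By Sauer's lemma for the dual family, there are at most $(3(ej)^v+1)^u$ types. The logarithm of this number is at most $uv\ln(4ej)\le5uv\ln(2/\gamma)$.

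This bounds the relative entropy of the type of a draw from $\mathcal P$, with respect to a uniform type. With respect to the type of a uniform interpretation, the relative entropy is at most $\Delta$, by data processing. Using the better outcome of the coin in $\mu$, the chain rule gives

$$D(\nu,\mu)\le\ln\big(2(i+1)(i+2)\big)+(3vi+3vj+n_j)\Delta+5n_i\kappa .$$

Either $i=j$ or $i+1>m^{1/v}/72$. In both cases $n_i=O\big(\sqrt{v/\gamma}+1/(\gamma m^{1/v})\big)$. As $\kappa\le\Delta$ and $i\le m$, we obtain

$$m\le C'\Big(\ln m+\Delta\sqrt{v/\gamma}+\frac{\kappa}{\gamma m^{1/v}}\Big)$$

for an absolute constant $C'$. One of the three terms is at least $m/(3C')$. Hence

$$m=O\Big(1+\Delta\sqrt{v/\gamma}+(\kappa/\gamma)^{v/(v+1)}\Big).$$

If any mistake occurs, then $\Delta>2\gamma$, so $\kappa/\gamma\ge\ln2$. The last term then absorbs the additive constant, the initial mistake and the case $m<8$. □

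### Proof of Theorem 2(a)

We use a theorem of Schechtman (1981). There are an absolute integer $C_1\ge1$ and an absolute constant $c_1\in(0,1]$ such that, for all $m\ge1$ and $s=C_1m$, some $A\in\{\pm1\}^{m\times s}$ satisfies $\|A^\top x\|_1\ge c_1s\|x\|_2$ for all $x\in\mathbb R^m$.

Comparing support functions, $A[-1,1]^s$ contains the Euclidean ball of radius $c_1s$. So for each $\sigma\in\{\pm1\}^m$ we can fix $z(\sigma)\in[-1,1]^s$ with $Az(\sigma)=c_1\sqrt s\,\sigma$.

Take $m=\lfloor c_1^2v/(18C_1)\rfloor$. If $m=0$, then $v$ is bounded by an absolute constant and Lemma 2 suffices. Otherwise $c_1^2v/36\le s\le c_1^2v/18$, and $r=\lfloor c_1/(3\varepsilon\sqrt s)\rfloor\ge1$.

*Particles.* Draw $(i,\omega)$ uniformly from $\{1,\dots,s\}\times[-1,1]$. Let $\xi_\sigma=1$ if $\omega\le z_i(\sigma)$, and $\xi_\sigma=-1$ otherwise. Then

$$\Pr[\xi_\sigma=A_{ti}]=\frac12+\frac{(Az(\sigma))_t}{2s}=\frac12+\frac{c_1\sigma_t}{2\sqrt s}. \tag{3}$$

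Merge the pairs that have the same index $i$ and agree on every $\xi_\sigma$. This gives a probability space $Z$ of *particles*, each an interval with an index, and $|Z|\le s(2^m+1)\le2^{3s}$. Identify both $Z$ and $\{\pm1\}^m$ with subsets of the field of order $2^{3s}$.

A *block* is a list $B=(\sigma^1,\dots,\sigma^s)$ of sign vectors. Let $p_B$ be the polynomial of degree below $s$ with these coefficients. The *record* of $B$ at a particle $\zeta$ is

$$\big(p_B(\zeta),\ \xi_{\sigma^1}(\zeta),\dots,\xi_{\sigma^s}(\zeta)\big).$$

It occupies $4s$ bits. By interpolation, the records at any $s$ distinct particles determine $B$.

*The language.* Let interpretations encode tuples $(g,\zeta,R_1,\dots,R_L)$. Here $g$ is one of $r$ groups, $\zeta$ is a particle, and each $R_\ell$ is an arbitrary field element followed by $s$ signs. Since $d\ge v+\log_2(1/\gamma)\ge14s+2\lceil\log_2r\rceil$, we can take

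$$L=\big\lfloor(d-\lceil\log_2r\rceil-3s)/(4s)\big\rfloor\ge d/(8s).$$

Unused interpretations satisfy no query.

A query of *level* $\ell\le L$ is specified by a group $g$, blocks $B_1,\dots,B_{\ell-1}$, and indices $j\le s$ and $t\le m$. Its models are the tuples of group $g$ such that:

- $R_1,\dots,R_{\ell-1}$ are the records of these blocks at $\zeta$;
- the $j$-th sign of $R_\ell$ equals $A_{ti}$, where $i$ is the index of $\zeta$.

*The adversary.* An environment assigns $L$ blocks to each group. It draws a uniform group and a particle from $Z$, and attaches the records of that group's blocks at that particle.

For each group, the adversary goes through the levels in order. At each level it asks the $sm$ queries that carry the blocks already fixed. By (3), query $(j,t)$ has probability

$$\frac1r\Big(\frac12+\frac{c_1\sigma^j_t}{2\sqrt s}\Big),$$

where $\sigma_t^j$ is a sign of the current block on which no earlier answer depends. The two possible values differ by at least $3\varepsilon$, so the sign can be chosen to cause a mistake. This forces $rLsm\ge rmd/8=\Omega(d\sqrt{v/\gamma})$ mistakes.

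*The VC dimension.* Let $W$ be a shattered set of size $n=xs$, with $x\ge1$. It lies in a single group, since some query contains it. For each query, choose a *witness set* $W_0$ in its trace, consisting of interpretations with distinct particles. Take $s$ of them if possible, and otherwise one for each particle that occurs in the trace. There are at most $(ex)^s$ witness sets, and the empty one accounts only for the empty trace.

Fix a nonempty witness set $W_0$. Among the queries that have it, take one of highest level $\ell^*$, with blocks $B_1,\dots,B_{\ell^*-1}$. For $\ell\le\ell^*$, let $W_\ell$ consist of the members of $W$ whose first $\ell-1$ records are those of $B_1,\dots,B_{\ell-1}$ at their particle. If $|W_0|<s$, keep only the members whose particle occurs in $W_0$. The sets $W_\ell$, for $\ell\ge1$, decrease with $\ell$.

Consider any query of level $\ell$ with witness set $W_0$. Its blocks have the same records as $B_1,\dots,B_{\ell-1}$ at the particles of $W_0$. If $|W_0|=s$, the blocks coincide. If $|W_0|<s$, its trace involves only those particles. In both cases, its trace consists of the members of $W_\ell$ for which the $j$-th sign of $R_\ell$ equals $A_{ti}$.

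At most $n+1$ levels satisfy $\ell=\ell^*$ or $W_{\ell+1}\ne W_\ell$. Each contributes at most $sm\le(4x)^s$ traces.

At every other level, all members of $W_\ell$ carry the record of $B_\ell$. The sign condition then reads $\xi_\sigma(\zeta)=A_{ti}$ for some $\sigma$. Order the $N_i$ members of $W$ of index $i$ by the position of their particle. The condition selects an initial or a final segment for each $i$, which leaves at most

$$\prod_{i=1}^s2(N_i+1)\le\big(2(x+1)\big)^s\le(4x)^s$$

possibilities. The set $W_\ell$ itself takes at most $n+1$ values.

Thus $W_0$ accounts for at most $2(n+1)(4x)^s\le(4x)^{2s}$ traces, where we used $n+1\le(1+x)^s$. Shattering requires $2^{xs}\le(ex)^s(4x)^{2s}$, that is, $2^x\le16ex^3$. This forces $x<18$, so the VC dimension is below $18s\le v$. □

### Proof of Theorem 2(b)

Let $q\ge2$ be the largest power of two with $\tau:=q^{-(v+1)/2}\ge150\varepsilon$. If there is none, then $2^{-v}\gamma^{-v/(v+1)}\le150^2$ and Lemma 2 suffices.

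Identify $N=q^v\le2^d$ interpretations with $\mathbb F_q^v$. The queries are the $m=N-1$ hyperplanes $Q_a=\{x:\langle a,x\rangle=1\}$, for $a\ne0$.

Among any $v+1$ points, one is a linear combination of the others. If some $Q_a$ contains them all, the coefficients sum to 1, so every query containing the others contains that point too. The VC dimension is therefore at most $v$.

Consider the environments $\mathcal P(x)=(1+z_x)/N$, where $z\in[-1,1]^N$ has sum zero. This central section of the cube has $m$-dimensional volume at least $2^m$ (Vaaler, 1979). The answers are

$$y_a=\frac1q+\frac1N\langle Q_a-\tfrac1q\mathbf 1,\,z\rangle .$$

The vectors $Q_a-\frac1q\mathbf 1$ have sum zero, and their inner products are $|Q_a\cap Q_b|-q^{v-2}$. Their Gram matrix is thus block diagonal. Each parallel class gives a block $q^{v-1}(\mathrm{Id}-\mathbf 1\mathbf 1^\top/q)$ of order $q-1$.

Consequently, on the zero-sum space, the linear part of $z\mapsto y$ has singular values $\tau$, except for one value $\tau/\sqrt q$ per class. Since $q\le2^{q-1}$, the set $K$ of answer vectors has volume at least $\tau^m$. Moreover, $\sum_a(y_a-1/q)^2\le N\tau^2\le2m\tau^2$ on $K$.

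Present the queries in a fixed order, and suppose that a reasoner makes at most $m/2$ mistakes for every $y\in K$. Let $K_J$ be the part of $K$ on which its set of mistakes is $J$. On $K_J$, each $y_a$ with $a\notin J$ is within $\varepsilon$ of a function of the earlier coordinates, and

$$1\le e^m\prod_{a\in J}e^{-(y_a-1/q)^2/(2\tau^2)}.$$

Integrating from the last coordinate to the first gives

$$\operatorname{vol}K_J\le e^m(\sqrt{2\pi}\,\tau)^{|J|}(2\varepsilon)^{m-|J|}\le e^m(2\sqrt{2\pi}\,\tau\varepsilon)^{m/2}.$$

Summing over at most $2^m$ sets $J$ yields $\tau\le8\sqrt{2\pi}\,e^2\varepsilon<150\varepsilon$, a contradiction. So some environment forces more than $m/2\ge q^v/4$ mistakes. By the maximality of $q$, this is $\Omega(2^{-v}\gamma^{-v/(v+1)})$. □
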